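# Parameter-Independent Outage Events in Nonlinear Modulation: Exact Trade-offs Above a Finite SNR Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A real parameter is modulated onto a power-limited signal and sent over $n$ uses of a Gaussian channel. Merhav gave a high-SNR formula for the best exponent of the weak-noise error cost when an outage event of probability $e^{-\lambda n}$, chosen separately for each parameter value, is excluded. We ask what can be achieved when a single set of noise vectors must serve as the outage event for all parameter values.

We show that the high-SNR formula is then exact at finite SNR, with no regularity condition on the modulator. For the mean square error, this holds for every $0<\lambda\le\frac12\ln\frac e2$ and every SNR above an explicit threshold that depends on $\lambda$. For the largest error outside the outage event, it holds in the same range of $\lambda$ whenever the formula gives at least one bit of accuracy per channel use. Some lower limit on the SNR is necessary. The converse rests on a coupling inequality: if $s\ge4$, every finitely supported random vector $X$ with $\mathbf E\|X\|^2\le ns$ can be coupled with a standard Gaussian vector $Z$ so that $I(X;X+Z)\le\frac n2\ln s$.

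## I. Introduction

A number $u\in[0,1]$ is to be sent through $n$ uses of the additive white Gaussian noise channel,
$$Y=f_n(u)+Z,\tag{1}$$
where $\|f_n(u)\|^2\le nP$ and $Z\sim\mathcal N(0,\sigma^2I)$. The designer chooses both the modulator $f_n$ and the estimator. The signal-to-noise ratio (SNR) is $\gamma=P/\sigma^2$.

Nonlinear modulators attain exponentially small errors for most noise vectors, at the price of occasional gross errors [2, Chap. 8]. One may bound the total error, as in [3], or set the gross errors aside as an *outage event*, as in [4]. Merhav [1] made the second approach quantitative. He required the outage probability to be at most $e^{-\lambda n}$ and studied the decay of the expected error cost given no outage. His answer, for $\gamma\to\infty$ and $\lambda\le\frac12\ln\frac e2$, is the cost of an error of size $e^{-nR(\lambda,\gamma)}$, where
$$R(\lambda,\gamma)=\frac12\ln\frac{\gamma}{1+w(\lambda)}\tag{2}$$
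and $w=w(\lambda)$ is the positive root of $w-\ln(1+w)=2\lambda$. His converse is a tube-packing argument, which needs regularity assumptions on the modulator and on the outage events.

The formulation of [1] allows a different outage event for every $u$, so one noise vector may count as weak for one parameter value and anomalous for another. Yet the converse there points to an event that does not depend on $u$, and the lattice scheme there has such an event. This raises a question: what is the optimal trade-off if outage is *required* to be a property of the noise alone? Such a system carries a stronger guarantee. Whether it is in outage depends on the state of the channel, whatever is sent.

We show that under this requirement (2) is no longer an approximation. Let $0<\lambda\le\frac12\ln\frac e2$.

- For the mean square error (MSE), the optimal exponent equals $2R(\lambda,\gamma)$ once $\gamma$ exceeds an explicit threshold depending on $\lambda$. At $\lambda=\frac12\ln\frac e2$, for example, $\gamma\ge17$ suffices. The corresponding statement holds for every convex cost of the kind considered in [1] if $\lambda<\frac12\ln\frac e2$.
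- For the largest error outside the outage event, the optimal exponent equals $R(\lambda,\gamma)$ whenever $\gamma\ge4(1+w)$. The constant 4 cannot be replaced by any constant smaller than $e$.

Earlier finite-SNR converses, such as [3], [5] and [6], do not use independence of the outage event from $u$. No such converse can reach (2), because with $u$-dependent events the $\gamma$ in (2) can be replaced by $1+\gamma$ (Section IV).

The closest earlier question concerns lattice codes decoded to the nearest lattice point, whose error event is the same for all codewords. Loeliger [7] showed that they achieve the rate $\frac12\ln\gamma$ and conjectured that they cannot exceed it. Erez and Zamir [8] reached capacity by scaling the channel output before decoding; see [9] for the history. Our bounds include unscaled lattice decoding as a special case. However, our signal sets have no group structure, and our non-outage sets need not be convex or tile space. The dual Sudakov inequality also bounds the number of disjoint translates of a set of large Gaussian measure, but for symmetric convex sets and up to a constant factor in the exponent; see [10] for a recent information-theoretic proof.

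Section II formulates the problem. Section III proves the converse bounds, Section IV matches them, and Section V lists what remains open.

## II. Notation, Problem Formulation and Assumptions

We take $\sigma=1$, so that $P=\gamma$. The density of $\mathcal N(0,vI)$ on $\mathbb R^n$ is $\varphi_v$. Entropy, differential entropy and divergence are denoted by $H$, $h$ and $D$, and are measured in nats. The quadratic Wasserstein distance is $W_2$, and $Q$ is the Gaussian tail function.

A *system* consists of a modulator $f_n$ with $\|f_n(u)\|^2\le n\gamma$, a Borel estimator $g_n:\mathbb R^n\to[0,1]$, and a Borel outage event $\mathcal O_n\subset\mathbb R^n$. The outage constraint is
$$\Pr\{Z\in\mathcal O_n\}\le e^{-\lambda n}.\tag{3}$$
The *weak-noise cost* and the *peak error* of the system are
$$c_n=\sup_u\mathbf E\big\{\rho(g_n[f_n(u)+Z]-u)\,\big|\,Z\notin\mathcal O_n\big\},\qquad e_n=\sup_u\sup_{z\notin\mathcal O_n}\big|g_n[f_n(u)+z]-u\big|.$$
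Let $E(\lambda,\gamma)$ and $R^*(\lambda,\gamma)$ be the suprema of $\liminf(-\frac1n\ln c_n)$ and $\liminf(-\frac1n\ln e_n)$, respectively, over sequences of systems that satisfy (3). We make two assumptions.

**A.1** As in [1], the cost function $\rho$ is symmetric and convex, vanishes only at 0, and may depend on $n$. For every $c>0$, $-\frac1n\ln\rho(e^{-nc})\to\zeta(c)$, where $\zeta$ is continuous. We fix a constant $\alpha\ge1$ such that
$$\rho(kt)\ge k^\alpha\rho(t)\qquad(k\ge1,\ t>0).$$
By convexity, $\alpha=1$ is always allowed. For the MSE, $\alpha=2$ and $\zeta(c)=2c$.

**A.2** The event $\mathcal O_n$ does not depend on $u$.

Nothing is assumed about the continuity of $f_n$ or the shape of $\mathcal O_n$. The converse proofs use the following standard facts, in which $N$ and $N'$ are independent standard Gaussian vectors.

1. *Talagrand's inequality* [11]. For every law $\mu$, $W_2^2(\mu,\mathcal N(0,vI))\le2v\,D(\mu\|\mathcal N(0,vI))$.
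2. *The I–MMSE relation* [12]. For a finitely supported $X$ independent of $N$, $I(X;X+N)=\frac12\int_0^1\mathrm{mmse}(t)\,dt$. Here $\mathrm{mmse}(t)$ is the least mean square error in estimating $X$ from $\sqrt tX+N$, and it is nonincreasing in $t$.
3. *The Gaussian Poincaré inequality.* If $\psi$ is $K$-Lipschitz, then $\mathrm{Var}\,\psi(N)\le K^2$.
4. *Reverse hypercontractivity* [13]. If $a,b>0$, $a+b=1$ and $\mathcal D$ is a Borel set, then $\mathbf E\ln\Pr\{\sqrt bN+\sqrt aN'\in\mathcal D\mid N\}\ge a^{-1}\ln\Pr\{N\in\mathcal D\}$.

## III. Converse Bounds

For $s\ge4$, let $b(s)$ be the larger root of $b(1-b)=1/s$, and define $\kappa(s)$ by
$$b(s)=\frac{1+\sqrt{1-4/s}}2,\qquad\kappa(s)=\frac12\ln\frac1{b(s)}.$$
As $s$ grows, $b(s)$ increases to 1 and $\kappa(s)$ decreases to 0. Define also the continuous function
$$\Phi(s)=\begin{cases}\ln(1+s/4),&0<s\le4,\\[2pt] \frac12\ln s,&s\ge4.\end{cases}$$

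**Theorem 1.** *Assume A.1 and A.2. Let $\lambda>0$, $w=w(\lambda)$, $s=\gamma/(1+w)\ge4$ and $r_0=[\lambda+\kappa(s)]/\alpha$. Then $E(\lambda,\gamma)\le\zeta[R(\lambda,\gamma)+r_0]$. If, in addition,*
$$(1+w)\,r_0<2\lambda\,b(s)^2,\tag{4}$$
*then*
$$E(\lambda,\gamma)\le\zeta[R(\lambda,\gamma)].$$

Condition (4) is preserved when $\gamma$ increases. It holds for all sufficiently large $\gamma$ whenever $1+w<2\alpha$.

**Theorem 2.** *Assume A.2.*

*(a) For all $\lambda,\gamma>0$, $\ R^*(\lambda,\gamma)\le\Phi\big(\gamma/[1+w(\lambda)]\big)$.*

*(b) Let $\gamma\ge4$. For every $n$, every system with $\Pr\{Z\notin\mathcal O_n\}=e^{-L}>0$ satisfies*
$$\ln\frac1{2e_n}\le\frac n2\ln\gamma+\gamma L+4\gamma\sqrt{nL}.$$

Part (b) is a strong converse. For $\gamma\ge4$, no fixed outage probability below 1 permits a peak-error exponent above $\frac12\ln\gamma$.

We first describe the idea. Under A.2, the outage probability depends only on the marginal law of the noise. We may therefore let the noise depend on the signal, and choose the dependence so as to hide the signal. For a Gaussian signal $X$ of power $s>1$, the best choice is $-X/s$ plus independent noise, which leaves $\frac n2\ln s$ nats of information. This is the "scale and babble" jammer of adversarial channel coding [14].

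For an actual signal set, that noise is not Gaussian, and it might lie inside $\mathcal O_n$. We repair its law by optimal transport (compare the use of transport in Gaussian converses in [15]). The repair reveals extra information, but a non-Gaussian signal also conveys less to begin with. Lemma 1 shows that the second effect pays for the first.

This suffices for the peak error. For the expected cost there is a further difficulty. Errors outside $\mathcal O_n$ are merely rare, and the dependent noise may make them typical. We show that only the least significant digits of $u$ can be affected. Lemma 2 then recovers these digits from an ordinary Gaussian observation that Lemma 1 has already paid for.

**Lemma 1.** *Let $s\ge4$, $b=b(s)$ and $a=1-b$. Let $X$ take finitely many values in $\mathbb R^n$, with $\mathbf E\|X\|^2\le ns$. Let $N\sim\mathcal N(0,I)$ be independent of $X$, and put*
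$$V=bX+N,\qquad A=N-aX.$$
*There is a vector $Z_0\sim\mathcal N(0,I)$, generated from $A$ and independent randomness, such that $T=A-Z_0$ satisfies*
$$I(X;V,T)\le\frac n2\ln s.$$
*Since $X+Z_0=V-T$, the same bound holds for $I(X;X+Z_0)$.*

**Proof.** Write $p=\mathbf E\|X\|^2$ and $\Delta=D(P_V\|\mathcal N(0,I/a))$. From $I(X;V)=h(V)-h(N)$,
$$I(X;V)=\frac n2\ln\frac1{ae}+\frac a2(n+b^2p)-\Delta.\tag{5}$$

Since $a\le b$, we may consider the channel that multiplies its input by $-a/b$ and adds independent $\mathcal N(0,(1-a^2/b^2)I)$ noise. It maps $P_V$ to $P_A$ and $\mathcal N(0,I/a)$ to $\mathcal N(0,I/b)$. Apply it, with the same noise, to an optimal coupling of the two input laws. Talagrand's inequality then gives
$$W^2:=W_2^2\big(P_A,\mathcal N(0,I/b)\big)\le\frac{a^2}{b^2}W_2^2\big(P_V,\mathcal N(0,I/a)\big)\le\frac{2a}{b^2}\Delta.\tag{6}$$

Generate $S\sim\mathcal N(0,I/b)$ from $A$ by an optimal coupling. Take an independent $N'\sim\mathcal N(0,I)$ and set
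$$Z_0=bS+\sqrt aN'.$$
This vector is Gaussian with covariance $(b+a)I=I$. The identity $\|A-bS\|^2=a\|A\|^2+b\|A-S\|^2-ab\|S\|^2$ yields
$$\mathbf E\|T\|^2=\mathbf E\|A-bS\|^2+an=a(n+a^2p)+bW^2.$$
Given $(X,V,S)$, the vector $T$ is Gaussian with covariance $aI$. Comparing its conditional density with $\varphi_{a/b}$,
$$I(X;T|V)\le I(X,S;T|V)\le\frac n2\ln\frac1b-\frac12\mathbf E\|N'\|^2+\frac b{2a}\mathbf E\|T\|^2.\tag{7}$$
By (6), the right side is at most
$$\frac n2\ln\frac1{be}+\frac b2(n+a^2p)+\Delta.$$
When we add (5), the terms $\Delta$ cancel. Since $a+b=1$ and $ab=1/s$,
$$I(X;V,T)\le\frac n2\ln\frac se+\frac p{2s}\le\frac n2\ln s.\qquad\blacksquare$$

**Lemma 2.** *Fix $\eta,\Gamma>0$. Let $J$ be a random index with at most $e^\ell$ values, where $0<\ell\le\Gamma n$. Each index $j$ has a class $\pi(j)$ and a vector $v_j\in\mathbb R^n$ with $\|v_j\|^2\le\Gamma n$. Suppose that*
$$\|v_j-v_{j'}\|^2\ge4(1+\eta)\ell\quad\text{whenever }\pi(j)\ne\pi(j').$$
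*Let $V=v_J+N$, with $N\sim\mathcal N(0,I)$ independent of $J$. Then $H(\pi(J)|V)=o(n)$, uniformly over all such data.*

**Proof.** For any prior on the indices, let $J'$ be drawn from the posterior given $V$, conditionally independently of $J$. By the I–MMSE relation,
$$\mathbf E\|v_J-v_{J'}\|^2=2\,\mathrm{mmse}(1)\le4I(J;V)\le4\ell.$$
Hence, for every prior,
$$\Pr\{\pi(J')=\pi(J)\}\ge\frac\eta{1+\eta}.\tag{8}$$

Return to the given prior, and discard indices of probability zero. Let $p_j(y)$ be the posterior probability of the class $\pi(j)$ given $V=y$, and put $\psi_j=-\ln p_j(v_j+N)$. The gradient of $\ln p_j$ is a difference of two convex combinations of the vectors $v_i$. Its norm is therefore at most $2\sqrt{\Gamma n}$, and so $\mathrm{Var}\,\psi_j\le4\Gamma n$.

Fix $\epsilon>0$. Let $\mathcal B=\{j:\mathbf E\psi_j>2\epsilon n\}$ and $\beta=\Pr\{J\in\mathcal B\}$, and let $p_{\mathcal B}(y)$ be the posterior probability of $\mathcal B$. If $\beta>0$, apply (8) to the prior conditioned on $\mathcal B$. Under that prior, the posterior probability of the correct class is at most $\min\{1,p_J(V)/p_{\mathcal B}(V)\}$. Consequently,
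$$\frac\eta{1+\eta}\le\Pr\{\psi_J\le\epsilon n\mid J\in\mathcal B\}+e^{-\epsilon n}\,\mathbf E\Big\{\frac1{p_{\mathcal B}(V)}\Bigm|J\in\mathcal B\Big\}\le\frac{4\Gamma}{\epsilon^2n}+\frac{e^{-\epsilon n}}\beta.$$
The last step uses Chebyshev's inequality and $\mathbf E\{\mathbf 1\{J\in\mathcal B\}/p_{\mathcal B}(V)\}=1$. Thus $\beta\to0$ uniformly.

There are at most $e^\ell$ classes, so $\Pr\{\psi_J>\ell+t\}\le e^{-t}$ for $t\ge0$. It follows that
$$H(\pi(J)|V)=\mathbf E\psi_J\le2\epsilon n+\beta\ell+1.$$
Since $\epsilon$ is arbitrary, the lemma follows. $\blacksquare$

**Proof of Theorem 1.** Let $R>0$ and $\delta=e^{-nR}$. Suppose that $c_n\le\rho(\delta)$ for infinitely many $n$, and restrict attention to those $n$. Fix $\theta\in(1,1+w)$ and $r>r_0$. We shall prove
$$R\le\tfrac12\ln(\gamma/\theta)+r,\tag{9}$$
and, if $(1+w)r<2\lambda b(s)^2$,
$$R\le\tfrac12\ln(\gamma/\theta).\tag{10}$$
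Letting $\theta\uparrow1+w$ and $r\downarrow r_0$ then shows that $c_n>\rho(e^{-nR})$ for all large $n$ whenever $R$ exceeds the rate claimed in the theorem. The bounds on $E(\lambda,\gamma)$ follow by the continuity of $\zeta$.

Let $u_j=2\delta j$ for $0\le j<M=\lceil1/(2\delta)\rceil$. Put $x_j=f_n(u_j)$, and let $J$ be uniform on these indices. By Markov's inequality and A.1,
$$\Pr\{|g_n[x_j+Z]-u_j|\ge k\delta,\ Z\notin\mathcal O_n\}\le k^{-\alpha}\qquad(k\ge1).\tag{11}$$

*Step 1: a dependent noise that avoids outage.* Apply Lemma 1 to $X=x_J/\sqrt\theta$, with $\gamma/\theta$ in place of $s$ and with $N$ independent of $J$. From now on $b=b(\gamma/\theta)\ge b(s)$, $a=1-b$ and $\kappa=\kappa(\gamma/\theta)\le\kappa(s)$. Put
$$\tilde Z=\sqrt\theta Z_0,\qquad\tilde Y=x_J+\tilde Z=\sqrt\theta\,(V-T).$$
Since $I(J;V,T)=I(X;V,T)$, Lemma 1 gives
$$nR-\ln2\le\ln M\le\frac n2\ln\frac\gamma\theta+H(J|V,T).\tag{12}$$

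Let $\lambda_\theta=\frac12(\theta-1-\ln\theta)$. Then $\lambda_\theta<\lambda$, and we choose $\epsilon>0$ with $\lambda_\theta+3\epsilon<\lambda$. The vector $\tilde Z$ has density $\varphi_\theta$. With probability tending to 1 it lies in the ball $\mathcal S=\{\|z\|^2\le n(\theta+\epsilon)\}$, on which
$$\varphi_\theta\le e^{n(\lambda_\theta+\epsilon)}\varphi_1.\tag{13}$$
By (3) and (13),
$$\Pr\{\tilde Z\in\mathcal O_n\}\to0.\tag{14}$$
This is the only use of A.2.

*Step 2: the leading digits survive.* Since $J$, $A$, $Z_0$ form a Markov chain, their joint law has density $\varphi_1(N)/p_A(A)$ with respect to $P_J\times P_{A,Z_0}$, where $p_A$ is the density of $A$. We have $\Pr\{p_A(A)<e^{-n\epsilon}\varphi_{1/b}(A)\}\le e^{-n\epsilon}$. Also, since $\|X\|^2\le n/(ab)$,
$$\ln\frac{\varphi_1(N)}{\varphi_{1/b}(A)}=n\kappa-\frac12\|N\|^2+\frac b2\|N-aX\|^2\le n\kappa+\frac a2\big(n-\|N\|^2\big)-ab\langle N,X\rangle.$$
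The last two terms have mean zero and variance $O(n)$. Hence $\varphi_1(N)/p_A(A)\le e^{n(\kappa+2\epsilon)}$ with probability tending to 1.

Let $\mathcal E_j=\{z\notin\mathcal O_n:|g_n[x_j+z]-u_j|\ge\delta e^{nr}\}$. Then
$$\Pr\{\tilde Z\in\mathcal E_J\}\overset{(a)}\le o(1)+e^{n(\kappa+2\epsilon)}\max_j\int_{\mathcal E_j\cap\mathcal S}\varphi_\theta\overset{(b)}\le o(1)+e^{n(\kappa+\lambda_\theta+3\epsilon-\alpha r)}\overset{(c)}=o(1).$$
Here (a) is the change of measure just described, (b) follows from (11) and (13), and (c) holds because $\alpha r>\lambda+\kappa$. Together with (14), this gives
$$\Pr\{|g_n[\tilde Y]-u_J|<\delta e^{nr}\}\to1.\tag{15}$$
So, with probability tending to 1, $\tilde Y$ confines $J$ to an interval of length $e^{nr}$. By Fano's inequality for lists, $H(J|\tilde Y)\le nr+o(n)$. Now (12) yields (9).

*Step 3: distant parameter values have distant signals.* This is the two-point testing argument used in [1]. Let $k=|j-j'|\ge1$. Every estimate is at distance at least $k\delta$ from $u_j$ or from $u_{j'}$. The two error probabilities of any test between $x_j+Z$ and $x_{j'}+Z$ sum to at least $2Q(\|x_j-x_{j'}\|/2)$. So, by (3) and (11),
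$$Q(\|x_j-x_{j'}\|/2)\le k^{-\alpha}+e^{-\lambda n}.$$
Since $Q(t)\ge e^{-t^2/2-O(\ln n)}$ for $0\le t\le\sqrt{n\gamma}$, we obtain, uniformly in $j$ and $j'$,
$$\|x_j-x_{j'}\|^2\ge8\min\{\alpha\ln k,\lambda n\}-O(\ln n).\tag{16}$$

*Step 4: the remaining digits are recovered from $V$.* Assume $(1+w)r<2\lambda b(s)^2$, so that $\theta r<2\lambda b^2$. Choose $\eta>0$ and a positive integer $i_0$ with
$$\frac{2\lambda b^2}{\theta r}\cdot\frac{i_0}{i_0+1}>1+\eta.\tag{17}$$
Fix an integer $m>i_0$. Put $q=\lceil e^{nr/m}\rceil$ and $J_i=\lfloor J/q^i\rfloor$ for $0\le i\le m$. By (15), $\tilde Y$ confines $J_m$ to two values with probability tending to 1. Thus $H(J_m|\tilde Y)=o(n)$.

For $i_0\le i<m$, condition on $J_{i+1}$ and on the parity of $J_i$. At most $e^\ell$ indices remain, where
$$\ell=(i+1)\ln q=(i+1)nr/m+O(1).$$
Two remaining indices with different values of $J_i$ differ by more than $q^i\ge e^{nri/m}$. We have $V=v_J+N$ with $v_j=bx_j/\sqrt\theta$. Since $\alpha r>\lambda$ and $i<m$, (16) shows that for such a pair
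$$\|v_j-v_{j'}\|^2\ge\frac{8b^2}\theta\cdot\frac{\lambda ni}m-O(\ln n).$$
By (17), this exceeds $4(1+\eta)\ell$ for large $n$. Lemma 2, with the value of $J_i$ as the class, therefore gives $H(J_i|J_{i+1},V)\le\ln2+o(n)$, where $\ln2$ pays for the parity.

Since $\tilde Y$ is a function of $(V,T)$, the chain rule gives
$$H(J|V,T)\le H(J_m|\tilde Y)+\sum_{i=i_0}^{m-1}H(J_i|J_{i+1},V)+i_0\ln q\le\frac{i_0r}m\,n+o(n).$$
Substitute this in (12), and let $n\to\infty$ and then $m\to\infty$. This proves (10) and completes the proof of Theorem 1. $\blacksquare$

For Theorem 2 at low SNR we need a variant of Lemma 1.

**Lemma 3.** *Let $s>0$, and let $X$ take finitely many values, with $\mathbf E\|X\|^2\le ns$. There is a coupling of $X$ with $Z_0\sim\mathcal N(0,I)$ such that $I(X;X+Z_0)\le n\ln(1+s/4)$.*

**Proof.** Let $2\tau=1+s/4$, $V=\sqrt\tau N+X/2$ and $A=\sqrt\tau N-X/2$. Since $-A$ and $V$ have the same law, $h(A)=h(V)$. Generate $S\sim\mathcal N(0,2\tau^2I)$ from $A$ by an optimal coupling. Put $Z_0=S/(2\tau)+N'/\sqrt2$, which is standard Gaussian, and $T=A-Z_0$. Again $X+Z_0=V-T$.

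Talagrand's inequality reads
$$\mathbf E\|A-S\|^2\le\mathbf E\|A\|^2+4\tau^2\Big[\frac n2\ln(4\pi\tau^2)-h(A)\Big].$$
Expanding the left side gives $\tau^{-1}\mathbf E\langle A,Z_0\rangle\ge\frac n2+h(A)-\frac n2\ln(4\pi\tau^2)$. Since $\mathbf E\|A\|^2+\mathbf E\|Z_0\|^2\le3n\tau$,
$$\frac{\mathbf E\|T\|^2}{2\tau}\le n+\frac n2\ln(4\pi\tau^2)-h(A).$$
Arguing as in (7), with the reference density $\varphi_\tau$,
$$I(X;V,T)\le h(V)-\frac n2\ln(2\pi e\tau)+\frac n2\ln\frac{2\tau}e+\frac{\mathbf E\|T\|^2}{2\tau}\le n\ln(2\tau).\qquad\blacksquare$$

**Proof of Theorem 2.** For any $\delta>e_n$, define $u_j$, $x_j$, $M$ and $J$ as above, and let $\mathcal D$ be the complement of $\mathcal O_n$. On $x_j+\mathcal D$, the estimate differs from $u_j$ by less than $\delta$. Hence the sets $x_j+\mathcal D$ are disjoint.

(a) Suppose that $e_n<\delta=e^{-nR}$ for infinitely many $n$, and fix $\theta\in(1,1+w)$. Apply Lemma 1 or Lemma 3 to $x_J/\sqrt\theta$. This gives $\tilde Z\sim\mathcal N(0,\theta I)$ with $I(J;x_J+\tilde Z)\le n\Phi(\gamma/\theta)$.

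Statement (14) depends only on the law of $\tilde Z$, so it still holds. Thus $x_J+\tilde Z$ determines $J$ with probability tending to 1. Fano's inequality gives $R\le\Phi(\gamma/\theta)$. Now let $\theta\uparrow1+w$.

(b) Use the construction of Lemma 1 with $X=x_J$ and $s=\gamma$, with one change. Given $(X,N,S)$, draw $N'$ from the standard Gaussian law *conditioned on* $bS+\sqrt aN'\in\mathcal D$. Let $\omega(S)$ be the probability of this conditioning event, and put $d=-\mathbf E\ln\omega(S)$. Since $\sqrt bS$ is standard Gaussian, reverse hypercontractivity gives $d\le L/a$.

Now $Z_0\in\mathcal D$ almost surely, so $\ln M\le I(X;V,T)$. Equations (5) and (6) are unchanged, and (7) holds with $d$ added to its right side. With $B=A-bS$, so that $T=B-\sqrt aN'$, this right side becomes
$$d+\frac n2\ln\frac1b+\frac b{2a}\mathbf E\|B\|^2-\frac b{\sqrt a}\mathbf E\langle B,N'\rangle-\frac a2\mathbf E\|N'\|^2.$$
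In Lemma 1 we had $d=0$, $\mathbf E\langle B,N'\rangle=0$ and $\mathbf E\|N'\|^2=n$.

By Talagrand's inequality, applied conditionally, there is a standard Gaussian vector $N''$, independent of $(X,N,S)$, with $\mathbf E\|N'-N''\|^2\le2d$. Also, $\mathbf E\|A\|^2\le n/b$ and $\mathbf E\|S\|^2=n/b$, so $\mathbf E\|B\|^2\le4n/b$. By the Cauchy–Schwarz inequality,
$$|\mathbf E\langle B,N'\rangle|\le2\sqrt{2nd/b},\qquad\mathbf E\|N'\|^2\ge n-2\sqrt{2nd}.$$
Therefore
$$\ln M\le\frac n2\ln\gamma+d+\sqrt{2nd}\,\big(2\sqrt{b/a}+a\big)\le\frac n2\ln\gamma+\gamma L+4\gamma\sqrt{nL},$$
where we used $1/a\le\gamma$ and $\gamma\ge4$. Since $M\ge1/(2\delta)$, letting $\delta\downarrow e_n$ completes the proof. $\blacksquare$

## IV. Achievability

The matching scheme is the one in [1]: uniform quantization followed by a lattice code. Its rate is evaluated there only for high SNR. The averaging argument used by Loeliger [7] shows that the same value is attained at finite SNR, as we now recall.

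We use Poltyrev's random coding bound ([16]; [17, Theorem 13.4.1]). For every $\nu>1$ there are lattices $\Lambda_n\subset\mathbb R^n$ of cell volume $(2\pi e\nu)^{n/2}$ for which $Z$ leaves the Voronoi cell with probability at most $e^{-n[E_{\rm r}(\nu)-o(1)]}$, where
$$E_{\rm r}(\nu)=\begin{cases}\frac12(\nu-1-\ln\nu),&1<\nu\le2,\\[2pt] \frac12\ln(e\nu/4),&\nu\ge2.\end{cases}$$

Let $0<\lambda\le\frac12\ln\frac e2$, which means $w\le1$, and let $0<R<R(\lambda,\gamma)$. Choose $\nu>1+w$ with $R<\frac12\ln(\gamma/\nu)$. Let $\mathcal O_n$ be the complement of the open Voronoi cell of $\Lambda_n$. This event does not depend on $u$. It satisfies (3) for large $n$, because $E_{\rm r}(\nu)>E_{\rm r}(1+w)=\lambda$.

A uniformly random translate of $\Lambda_n$ has on average $(\gamma/\nu)^{n/2}e^{-o(n)}$ points in the ball of radius $\sqrt{n\gamma}$. For large $n$, some translate therefore has at least $\lceil e^{nR}\rceil$ points there. Divide $[0,1]$ into that many equal intervals, and assign a different point to each interval.

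The receiver finds the nearest point of the translated lattice and outputs the midpoint of its interval, or 0 if the point is unused. Outside $\mathcal O_n$ it finds the transmitted point. Hence $e_n\le e^{-nR}$ and $c_n\le\rho(e^{-nR})$. Letting $R\uparrow R(\lambda,\gamma)$ and combining with Section III, we obtain the exact trade-off.

**Theorem 3.** *Assume A.2. Let $0<\lambda\le\frac12\ln\frac e2$ and $\gamma\ge4[1+w(\lambda)]$. Then*
$$R^*(\lambda,\gamma)=\frac12\ln\frac\gamma{1+w(\lambda)}.$$
*If A.1 and (4) also hold, then*
$$E(\lambda,\gamma)=\zeta\Big[\frac12\ln\frac\gamma{1+w(\lambda)}\Big].$$
*Condition (4) holds for all sufficiently large $\gamma$, unless $\alpha=1$ and $\lambda=\frac12\ln\frac e2$.*

For the MSE, substitution shows that (4) holds for $\gamma\ge17$ when $w=1$ or $w=\frac12$, and for $\gamma\ge100$ when $w=\frac1{10}$.

Assumption A.2 cannot be dropped. By [8], the power-limited channel has error exponent at least $E_{\rm r}\big((1+\gamma)e^{-2R}\big)$ at every rate $R$ below capacity. Use such a code in the scheme above, and take the decoding error event of each codeword as its own outage event. For $w\le1$, this achieves every
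$$R<\frac12\ln\frac{1+\gamma}{1+w}.$$
So, in the range of Theorem 3, a parameter-independent outage event costs at least $\frac12\ln(1+1/\gamma)$ nats of accuracy per channel use.

A lower limit on the SNR cannot be dropped either. Running the lattice scheme on a fraction $t$ of the coordinates achieves every positive rate below $tR(\lambda/t,\gamma/t)$, provided that $w(\lambda/t)\le1$. Since $\partial R/\partial\lambda=-1/w$, the derivative of this expression at $t=1$ is
$$R(\lambda,\gamma)+\frac\lambda w-\frac12=\frac12\ln\frac\gamma{(1+w)^{1+1/w}}.$$
Hence $R^*(\lambda,\gamma)>R(\lambda,\gamma)$ whenever $w<1$ and $\gamma/(1+w)<(1+w)^{1/w}$. The last quantity tends to $e$ as $\lambda\to0$. Thus the constant 4 in the first part of Theorem 3 cannot be replaced by a constant below $e$.

For $\gamma\le e$, the choice $t=\gamma/e$ and Theorem 2(a) give
$$\frac\gamma{2e}\le\lim_{\lambda\downarrow0}R^*(\lambda,\gamma)\le\ln\Big(1+\frac\gamma4\Big)<\frac12\ln(1+\gamma).$$

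## V. Summary and Conclusion

We studied modulation and estimation when one outage event serves all parameter values. For $0<\lambda\le\frac12\ln\frac e2$ and $\gamma\ge4(1+w)$, the high-SNR formula of [1] is the exact optimum for the peak error. Under (4), it is also the exact optimum for the expected weak-noise cost. In these ranges, no modulator improves the exponent of quantization followed by a lattice code. The proof replaces tube packing by a Gaussian noise that is allowed to depend on the signal.

Three questions are not settled here:

- (i) What is the smallest constant that can replace 4 for arbitrary modulators? We have shown only that it lies in $[e,4]$.
- (ii) Is condition (4) needed when $\lambda$ is small compared with $1/\gamma$? There Theorem 1 leaves a gap of $r_0$ in the rate.
- (iii) What is the trade-off for $\lambda>\frac12\ln\frac e2$? There our converse bounds and the lattice bound differ.
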